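\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADV}{\mathrm{ADV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\def\cost{\texttt{cost}}

\title{Online Line Aggregation with Deadlines:\\
Advice at the Optimal Ratio and the Sharp Price of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lu recently showed that the optimal randomized competitive ratio for line aggregation with deadlines is $e$.
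The same work gave algorithms that use advice at the price of a larger ratio, and asked whether randomization allows near-perfect consistency with substantially better robustness.
We first strengthen the $e$-competitive guarantee: our randomized algorithm is $e$-competitive for arbitrary advice, with no additive term, and is also $2.38$-consistent.
With another parameter it remains $e$-competitive and costs at most $1+\lambda$ times the advice, plus a term proportional to the largest request location.
We then answer the question with a sharp bound.
As $\lambda\to0$, the best robustness of a $(1+\lambda)$-consistent randomized algorithm is
\[
(1+o(1))\,\frac{\ln(1/\lambda)}{\ln\ln(1/\lambda)}.
\]
The previous upper bound was $1+9/\lambda$.
Finally, we show that deterministic algorithms need robustness at least $1/\lambda$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When one service can complete many requests, an online algorithm has to guess how much work to do ahead of time.
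A forecast can help with this guess, but it can also be wrong.
It is therefore important to know how much worst-case performance must be given up in order to use the forecast.

We consider this question for \emph{line aggregation with deadlines} (LAD).
Requests appear over time on a half-line, each with a deadline.
A service at location $y$ has cost $y$ and completes all waiting requests between the origin and $y$.
The goal is to meet all deadlines at minimum total cost.

LAD is multi-level aggregation with deadlines on a path.
On trees of depth $D$, the first competitive algorithm for that problem is due to Bienkowski et al.~\cite{mlap}, and Buchbinder et al.~\cite{depth} obtained the ratio $O(D)$.
On paths, the best deterministic ratio is $4$~\cite{newresults}.
Lu~\cite{lu} proved that a randomly shifted geometric grid is $e$-competitive against an oblivious adversary and that no smaller ratio is possible.

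Learning-augmented algorithms are judged by their \emph{consistency} and \emph{robustness}~\cite{lykouris,purohit,bamas}.
Here these are the worst-case ratios to the cost of the advice and to the optimal cost.
For LAD and $\mu\in(0,1]$, Lu~\cite{lu} gave a deterministic algorithm with consistency $1+3\mu$ and robustness $1+3/\mu$, and a randomized one with consistency $e-1+\mu$ and robustness $e+e/\mu$.
Neither guarantee retains the ratio $e$, and the only robustness bound they give at consistency $1+\lambda$, for small $\lambda$, is $1+9/\lambda$.
That paper asks whether randomization can substantially improve this bound.
Tradeoffs that are polynomial in $1/\lambda$ are also known for linear delays~\cite{delays} and for capacitated aggregation with maximum delay~\cite{capacitated}.

A general way to use advice is to switch at random between it and a competitive algorithm~\cite{blumburch,antoniadis}.
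Kapralov and Panigrahy~\cite{kp} and Daniely and Mansour~\cite{dm} showed that such a combination can lose very little against one designated algorithm.
Related guarantees have been obtained for TCP acknowledgment~\cite{harada}, and recent work on caching~\cite{caching} pays for an asymmetric switch with slack in a robustness bound.
Our first algorithm follows this line of work.
Its new parts are a slack bound for the shifted grid and the treatment of a switching cost that grows online.

\begin{table}[t]
\centering
\caption{Robustness $R$ and consistency $C$ for LAD, with $\ell=\ln(1/\lambda)$.}
\label{tab:results}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Previous guarantee~\cite{lu} & This paper\\
\midrule
Randomized, $R=e$ & $C=e$ & $C=2.38$; or $1+\lambda$ with an additive term\\
Randomized, $C=1+\lambda$ & $R=1+9/\lambda$ & $R=3+3/\lambda$ for $\lambda\le3/2$\\
Randomized, $C=1+\lambda$, $\lambda\to0$ & $R=1+9/\lambda$ & $R=(1+o(1))\,\ell/\ln\ell$, and optimal\\
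Deterministic, $C=1+\lambda$ & $R=1+9/\lambda$ & $R\ge1/\lambda$ is necessary\\
\bottomrule
\end{tabular}
\end{table}

We obtain two main results.
First, advice can be used without giving up the optimal competitive ratio: there is an $e$-robust and $2.38$-consistent algorithm (Theorem~\ref{thm:switch}).
Other settings of its parameters improve every point of both tradeoffs in~\cite{lu}.
Second, we determine the optimal robustness at near-perfect consistency, including the leading constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
It is sublogarithmic in $1/\lambda$.
The algorithm attaining it makes small local changes to the advice.
These changes cost little when they fail and save much more when they succeed, so the probability of trying them can grow by a large factor after each success.
We also show that randomization is essential for this bound (Theorem~\ref{thm:det}).
Table~\ref{tab:results} lists the results.

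Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:switch} treats robustness $e$.
Section~\ref{sec:upper} gives the algorithm for near-perfect consistency, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Line Aggregation with Deadlines}
We use the model of~\cite{lu}.
An instance is a finite nonempty set of requests $r=(\tau_r,x_r,d_r)$ with location $x_r>0$ and \emph{window} $[\tau_r,d_r]$.
The triple is revealed at time $\tau_r$.
A service $(t,y)$ costs $y$ and \emph{covers} $r$ if $t\in[\tau_r,d_r]$ and $y\ge x_r$.
A solution is a finite collection of services, and it is feasible if it covers all requests.
We allow several services at one time and pay for each, since merging them can only reduce the cost.

Let $L_t$ be the largest location released by time $t$, and let $L$ be the largest location in the instance.
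The algorithm does not know $L$ in advance.

\subsection{Advice}
The advice is a feasible solution $\ADV$ with at most one service at each time.
Each advised service is revealed when its time comes.
At any one time, releases are revealed first, then the advice, and then the algorithm acts and deadlines are enforced.
A request is \emph{first covered} by the earliest advised service that covers it.

Our algorithms replace each advised service $(t,a)$ by $(t,\min\{a,L_t\})$ and discard advice given before the first release.
This preserves feasibility and does not raise the cost.
In the upper bounds we therefore assume $a\le L_t$.

\subsection{Performance Guarantees}
The instance and the advice are chosen without knowledge of the random choices of the algorithm.
An algorithm $\cA$ is \emph{$R$-robust} if always $\E[\cost(\cA)]\le R\,\cost(\OPT)$, where $\OPT$ is an optimal solution.
It is \emph{$C$-consistent} if always $\E[\cost(\cA)]\le C\,\cost(\ADV)$.
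Neither definition has an additive term.
Note that
\begin{equation}\label{eq:basic}
L\le\cost(\OPT)\le\cost(\ADV).
\end{equation}
An online algorithm can generate feasible advice by itself, so the lower bound of~\cite[Theorem~3.3]{lu} implies $R\ge e$.

\subsection{Geometric Grids}
Whenever pending requests reach their deadline, the \textsc{Doubling} algorithm rounds the largest of their locations up to a power of two and serves there.

\begin{theorem}[\cite{newresults}; see also {\cite[Theorem~2.1]{lu}}]\label{thm:doubling}
On every instance, \textup{\textsc{Doubling}} costs at most $4\,\cost(\OPT)$.
\end{theorem}

If $U$ is uniform on $[0,1)$, then for all $\beta>1$ and $z>0$,
\begin{equation}\label{eq:grid}
\E\Biggl[\;\sum_{i\in\mathbb Z:\ \beta^{i+U}\le z}\beta^{i+U}\Biggr]
=\int_{-\infty}^{\log_\beta z}\beta^v\,dv=\frac{z}{\ln\beta}.
\end{equation}

\section{Advice at the Optimal Competitive Ratio}
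\label{sec:switch}
In this section, we first show that a capped version of the shifted grid stays below $e\,\cost(\OPT)$ by a multiple of $L$.
We then spend this slack on following the advice.

\subsection{A Capped Shifted Grid}
Let $U$ be uniform on $[0,1)$, let $b_i=e^{i+U}$, and let $H(x)=\min\{i:b_i\ge x\}$.
When pending requests reach their deadline at time $t$, call a farthest one the \emph{trigger}.
If its location is $x$, the algorithm $\cB$ serves at $\min\{b_{H(x)},L_t\}$.
Without the cap $L_t$ this is the algorithm of~\cite{lu}, whose charging argument we refine.

\begin{lemma}\label{lem:capped}
$\E[\cost(\cB)]\le e\,\cost(\OPT)-(e-2)L$.
\end{lemma}

\begin{proof}
Assign each request to a service of $\OPT$ that covers it, and charge each service of $\cB$ to the service assigned to its trigger.
Fix $(s,y)\in\OPT$.
The services charged to it occur at time $s$ or later, and their triggers are released by time $s$.
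Hence each of these triggers lies beyond all earlier services charged to $(s,y)$.
It follows that only the last charged service can be capped and that the grid indices strictly increase.
By~\eqref{eq:grid}, the expected charge is at most
\[
\E\Bigl[\sum_{i\le H(y)}b_i\Bigr]=e\,\E\Bigl[\sum_{b_i<y}b_i\Bigr]=ey.
\]
Some service of $\OPT$ has $y=L$.
Its last charge is at most $L$, and its earlier charges are distinct grid points below $L$.
Its expected charge is therefore at most $2L$ instead of $eL$.
\end{proof}

\subsection{Switching Between the Grid and the Advice}
Algorithm~\ref{alg:switch} simulates $\cB$ on the whole input and maintains a probability $p\in(0,1]$.
It draws one threshold $\xi$.
It copies the advice while $\xi<p$ and copies $\cB$ otherwise.
A \emph{switch} is an update of $p$ that changes the truth value of $\xi<p$.

\begin{algorithm}[h]
\caption{Switching between the capped grid and the advice}
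\label{alg:switch}
\begin{algorithmic}[1]
\Require $\rho\ge2$ and $p_0\in(0,1]$
\State Draw $U$ and $\xi$ independently and uniformly from $[0,1)$, and set $p\gets p_0$.
\For{each event time $t$, in increasing order}
  \If{the largest released location grows from $L^->0$ to $L_t$}
    \State Set $\theta\gets(\rho+1)/\rho$ if $p>p_0$, and $\theta\gets(\rho+1)/(\rho+2)$ otherwise.
    \State Set $p\gets p_0+(p-p_0)(L^-/L_t)^\theta$. On a switch, serve at $L^-$.\label{line:grow}
  \EndIf
  \If{the advice serves at $a$}
    \State Set $p\gets p\,e^{-a/(\rho L_t)}$. On a switch, serve at $L_t$.
    \State If $\xi<p$, serve at $a$.
  \EndIf
  \If{$\cB$ serves at $b$}
    \State Set $p\gets\min\{1,\,p\,e^{b/((\rho+2)L_t)}\}$. On a switch, serve at $L_t$.
    \State If $\xi\ge p$, serve at $b$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The output is feasible.
Indeed, a switch during the window of a request serves that request, except possibly a switch in line~\ref{line:grow} at its release time.
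If no other switch occurs in the window, the algorithm copies all services that one feasible solution performs in it.

\begin{lemma}\label{lem:potential}
Fix $U$.
Let $K$ be the cost of Algorithm~\ref{alg:switch} averaged over $\xi$, and let $p$ be the final probability.
Then
\begin{align}
K+(\rho+1)L(p-p_0)&\le\cost(\cB),\label{eq:inv1}\\
K+(\rho+1)L(p-p_0)&\le\Bigl(1+\frac2\rho\Bigr)\cost(\ADV)+(\rho+2)L\Bigl(\ln\frac{p}{p_0}+\frac1{2\rho^2}\Bigr).\label{eq:inv2}
\end{align}
\end{lemma}

\begin{proof}
We prove both inequalities throughout the execution, with all costs, $p$, and $L$ given their current values.
Write $\Phi$ for the common left-hand side and $\Psi$ for the right-hand side of~\eqref{eq:inv2}.
Just after the first release, $\Phi=0$ and both inequalities hold.
The evolution of $p$ does not depend on $\xi$, so an update from $p$ to $p'$ is a switch with probability $|p'-p|$.

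Consider an advised service at $a$.
Since $p-p'=p'(e^{a/(\rho L)}-1)\ge p'a/(\rho L)$, we have
\[
\Delta K=p'a+L(p-p')\le(\rho+1)L(p-p').
\]
Thus $\Delta\Phi\le0$, while $\Delta\Psi=(1+2/\rho)a-(\rho+2)a/\rho=0$.

Next, consider a service of $\cB$ at $b$, and put $b'=(\rho+2)L\ln(p'/p)$.
Then $\Delta\Psi=b'\le b$, and $b'=b$ unless $p'=1$.
Using $p'-p\le p'\ln(p'/p)$, we get
\[
\Delta\Phi=(1-p')b'+(\rho+2)L(p'-p)\le b'.
\]

Finally, consider line~\ref{line:grow}.
For $x\in[L^-,L_t]$, let $f(x)=(p-p_0)(L^-/x)^\theta$, so that $xf'(x)=-\theta f(x)$.
The expected switching cost is
\[
L^-\int_{L^-}^{L_t}|f'(x)|\,dx\le\theta\int_{L^-}^{L_t}|f(x)|\,dx.
\]
By the choice of $\theta$, the derivative of $(\rho+1)xf(x)$ is $(\rho+1)(1-\theta)f(x)=-\theta|f(x)|$.
Hence $\Delta\Phi\le0$.
With $z=1+f(x)/p_0>0$, the derivative of $\Psi$ along the same path is
\[
(\rho+2)\Bigl(\ln z-\theta+\frac\theta z+\frac1{2\rho^2}\Bigr)
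\ge(\rho+2)\Bigl(\ln\theta-\theta+1+\frac1{2\rho^2}\Bigr),
\]
because the minimum over $z$ is at $z=\theta$.
For both values of $\theta$,
\[
\theta-1-\ln\theta\le\frac{(\theta-1)^2}{2\min\{1,\theta\}}\le\frac1{2\rho^2}.
\]
Therefore $\Delta\Psi\ge0$, and every step preserves both inequalities.
\end{proof}

\begin{theorem}\label{thm:switch}
Let $\cA$ be Algorithm~\ref{alg:switch}, and let $\gamma=e-2$.
\begin{enumerate}
\item[(i)] For $\rho=4$ and $p_0=\gamma/5$, it is $e$-robust and $2.38$-consistent.
\item[(ii)] For $\lambda\in(0,1]$, $\rho=2/\lambda$, and $p_0=\gamma/(\rho+1)$, it is $e$-robust and satisfies
\[
\E[\cost(\cA)]\le(1+\lambda)\,\cost(\ADV)+O\Bigl(\frac1\lambda\ln\frac2\lambda\Bigr)L.
\]
\item[(iii)] For $\lambda\in(0,3/2]$, $\rho=3/\lambda$, and $p_0=1$, it is $(3+3/\lambda)$-robust and $(1+\lambda)$-consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove robustness.
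By~\eqref{eq:inv1} and Lemma~\ref{lem:capped},
\[
\E[\cost(\cA)]\le e\,\cost(\OPT)+\bigl((\rho+1)p_0-\gamma\bigr)L.
\]
The last term vanishes in (i) and (ii).
In (iii), \eqref{eq:basic} gives the ratio $\rho+3$.

We now compare with the advice.
Part (ii) follows from~\eqref{eq:inv2} and $0<p\le1$.
In (iii), we have $(\rho+2)\ln p+(\rho+1)(1-p)\le0$ and $(\rho+2)/(2\rho^2)\le1/\rho$.
Hence~\eqref{eq:inv2} and~\eqref{eq:basic} give $K\le(1+3/\rho)\cost(\ADV)$.

For (i), put $z=p/p_0$ and $w=0.279$.
Adding~\eqref{eq:inv1} and~\eqref{eq:inv2} with weights $1-w$ and $w$ yields
\[
K\le(1-w)\bigl(\cost(\cB)+\gamma L\bigr)+\tfrac32w\,\cost(\ADV)
+L\Bigl[w\bigl(6\ln z+\tfrac3{16}+\gamma\bigr)-\gamma z\Bigr].
\]
The bracket is largest at $z=6w/\gamma$, where $\ln z<0.847$.
There it is at most $w(5.082+0.906-6)<0$.
Taking the expectation over $U$ and using Lemma~\ref{lem:capped} and~\eqref{eq:basic}, we obtain consistency $0.721e+0.4185<2.38$.
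\end{proof}

\begin{remark}
Theorem~\ref{thm:switch} improves on every consistency--robustness pair proved in~\cite{lu}.
Part (i) handles the pairs with consistency at least $2.38$.
For the others, part (iii) gives the same consistency with robustness $3+1/\mu<1+3/\mu$ or $3+3/(e-2+\mu)<e+e/\mu$, respectively.
\end{remark}

\section{Randomized Algorithms with Near-Perfect Consistency}
\label{sec:upper}
In this section, we reduce the robustness $O(1/\lambda)$ to its optimal value.

\begin{theorem}\label{thm:upper}
Let $\lambda>0$ be sufficiently small and let $\ell=\ln(1/\lambda)$.
There is a $(1+\lambda)$-consistent randomized algorithm for LAD with robustness
\[
\Bigl(1+O\bigl(1/\sqrt{\ln\ell}\,\bigr)\Bigr)\frac{\ell}{\ln\ell}.
\]
\end{theorem}

The algorithm copies the advice, but with small probability it modifies a few advised services.
It reinvests the expected savings in a higher probability for the next modification.
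Once the savings are large enough, they pay for running \textsc{Doubling}.
All constants hidden by $O(\cdot)$ are absolute.

\subsection{Epochs and Trials}
Let $J=e^{\sqrt{\ln\ell}}$.
We take $\lambda$ small enough that $J\ge2$ and $\ell\ge9J^3$.
Draw $U$ uniformly from $[0,1)$, and call the numbers $J^{h+U}$, $h\in\mathbb Z$, \emph{levels}.
Let $Z_t$ be the optimal cost for the requests released by time $t$.
It is nondecreasing, changes only at releases, and can be computed online by the dynamic program of~\cite{lu}.

An \emph{epoch} is a maximal interval $[T,T')$ on which $\Lambda\le Z_t<J\Lambda$ for one level $\Lambda$.
The last epoch has $T'=\infty$.
Each epoch is responsible for the requests first covered during it, and may perform closing services at time $T'$.

Fix an epoch and define
\[
g=\frac{\Lambda}{J},\qquad u=\frac{J^2\Lambda}{\ell},\qquad\text{so that}\quad\frac gu=\frac{\ell}{J^3}\ge9.
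\]
For the analysis, let $X$ be an optimal solution for the requests released before $T'$, and let $Z\in[\Lambda,J\Lambda)$ be its cost.
Every advised service in the epoch has location at most $Z$.
It is \emph{large} if its location exceeds $g$, and \emph{small} otherwise.

A \emph{modification} is an online rule that replaces some advised services by other services, and covers all requests first covered by the replaced ones.
Its \emph{excess} is its cost minus the cost of the replaced services.
We group the large services into \emph{rounds} and the small services into \emph{blocks}.
Rounds and blocks are both called \emph{trials}.
Each trial has one or two modifications and is either \emph{won} or \emph{lost}.

A trial may be \emph{cut off} before it finishes, for instance at time $T'$.
A trial that is cut off, or that never finishes, is lost.
The trials, their outcomes, and the excesses will depend only on the input and $U$.
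In particular, they do not depend on which modifications are actually applied.

\subsection{Large Services}
Let $(t_1,a_1),(t_2,a_2),\ldots$ be the large services of the epoch in time order.
Let $Q_i$ be the set of requests first covered by service $i$, which is known at time $t_i$.

To \emph{postpone} service $i$ for a set $Q\subseteq Q_i$, serve at $u$ instead of $a_i$ at time $t_i$, and wait for the first of three events.
\begin{itemize}
\item A request of $Q$ with location greater than $u$ reaches its deadline. Serve at $a_i$. We say that this request \emph{recalls} service $i$.
\item Service $i+1$ arrives. Replace it by $(t_{i+1},\max\{a_i,a_{i+1}\})$.
\item The trial is cut off. Serve at $a_i$.
\end{itemize}
The last two events take precedence over a deadline at the same time.
This rule covers $Q$ and has excess at most $u$.
If the second event comes first, its excess is $u-\min\{a_i,a_{i+1}\}<u-g$.

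The first round starts at service $1$.
Each later round starts at the service where the previous one ends.
A round starting at $i$ has two modifications.
Modification $\mathsf P$ postpones service $i$ for $Q_i$.
Modification $\mathsf E$ extends service $i$ to the location $a_i+u$.
When service $i+1$ arrives, let $Q'=\{r\in Q_{i+1}:\tau_r>t_i\}$ and take the first case that applies.
\begin{enumerate}
\item Service $i$ has not been recalled in $\mathsf P$. The round ends at $i+1$ and is won.
\item We have $a_{i+1}>a_i+u$. The round ends at $i+1$ and is lost.
\item All locations in $Q'$ are at most $a_{i+1}-g$. Then $\mathsf E$ shortens service $i+1$ to the location $a_{i+1}-g$. The round ends at $i+1$ and is won.
\item Otherwise, $\mathsf E$ postpones service $i+1$ for $Q'$. The round ends at $i+2$, and it is won if service $i+1$ has not been recalled in $\mathsf E$.
\end{enumerate}
In Cases~3 and~4, the extended service $(t_i,a_i+u)$ covers $Q_{i+1}\setminus Q'$.
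Hence $\mathsf E$ is a valid modification.

The excess of $\mathsf P$ is at most $u$ and that of $\mathsf E$ is at most $2u$.
In a won round, one of these bounds improves by $g$.
Thus
\begin{equation}\label{eq:round}
\text{the two excesses sum to at most $3u$, and to at most $-(g-3u)$ in a won round.}
\end{equation}

The \emph{weight} of a round is the total cost of its large services, excluding the one at which it ends.
So a finished round has weight $a_i$ in Cases 1--3 and weight $a_i+a_{i+1}$ in Case~4.
Every round, finished or not, has weight at most $2Z$.
The next lemma shows that few rounds are lost, and that a typical round weighs only about $Z$ even in Case~4.
The second fact gives the leading constant in Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:rounds}
All but at most $4Z/u+1$ rounds of the epoch are won and have weight at most $Z+g$.
\end{lemma}

\begin{proof}
Let $X_u$ be the set of services of $X$ with location greater than $u$, so $|X_u|\le Z/u$.
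Discard the unfinished round, if there is one.
Also discard every round, say from $i$ to $j$, for which $X_u$ has a service during $[t_i,t_j)$.
These intervals are disjoint, so at most $Z/u$ such rounds exist.

Consider a remaining round that starts at $i$ and is not in Case~1.
Some $r\in Q_i$ with $x_r>u$ and $d_r<t_{i+1}$ recalls service $i$.
Choose $(s,y)\in X_u$ covering $r$, and assign the round to $(s,y)$.
Since $s<t_{i+1}$ and the round was not discarded, $s<t_i$.

Suppose that a later round, starting at $i'$ and with recalling request $r'$, is also assigned to $(s,y)$.
Then $r'$ is released by time $s<t_i$ and is first covered at time $t_{i'}$.
Therefore
\begin{equation}\label{eq:progress}
y\ge x_{r'}>a_h\qquad\text{for all }i\le h<i'.
\end{equation}

By~\eqref{eq:progress}, only the last round assigned to $(s,y)$ can have $y<a_i$.
Discard the rounds with this property, of which there are at most $Z/u$.

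Next, list the Case~2 rounds assigned to $(s,y)$ in time order, and let $x_1,\ldots,x_n$ be the locations of their recalling requests.
If the $k$th of them starts at $i$, then the $(k+2)$nd starts after $i+1$.
So~\eqref{eq:progress} gives
\[
x_{k+2}>a_{i+1}>a_i+u\ge x_k+u.
\]
As $x_1>u$ and all $x_k\le y$, we get $n\le2y/u$.
Discard these rounds as well, at most $2Z/u$ in total.

The rounds left in Cases~1 and~3 are won and have weight $a_i\le Z$.
Consider a round left in Case~4.
A request of $Q'$ recalling service $i+1$ would have location greater than $u$ and its window inside $(t_i,t_{i+2})$.
But $X_u$ has no service in that interval, so the round is won.

Since Case~3 does not apply, some request released after $t_i$ has location greater than $a_{i+1}-g$.
The solution $X$ covers it by a service after time $t_i$.
It also contains the service $(s,y)$, with $s<t_i$ and $y\ge a_i$.
These are two different services, so $Z>a_i+a_{i+1}-g$.
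\end{proof}

\subsection{Small Services}
Partition the small services of the epoch into consecutive blocks.
A block ends as soon as its total cost reaches $18g$, so it costs at most $19g$.

A block beginning at time $t$ has one modification $\mathsf S$.
It serves at $g$ at time $t$ and omits the services of the block.
Meanwhile, it runs a separate copy of \textsc{Doubling} on the requests released after $t$ with location at most $g$.
When the block ends or is cut off, it stops this copy and serves at $g$ again.

There is one exception.
Suppose that, before then, the next service of the copy would raise the cost of the copy above $4g$.
We call this an \emph{overrun}.
In that case $\mathsf S$ stops the copy and makes its second service at $g$ immediately, and it leaves the later services of the block unchanged.
A finished block is won if it has no overrun.

To check validity, take a request first covered by an omitted service.
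If it is released by time $t$, the first service at $g$ covers it.
Otherwise, either \textsc{Doubling} or the second service at $g$ covers it.
The new services cost at most $6g$, so
\begin{equation}\label{eq:block}
\text{the excess of $\mathsf S$ is at most $6g$, and at most $-12g$ in a won block.}
\end{equation}

\begin{lemma}\label{lem:blocks}
At most $Z/g+1$ blocks of the epoch are lost.
\end{lemma}

\begin{proof}
At most one block is unfinished.
Suppose that a block beginning at $t$ has an overrun at $t'$.
Requests with deadlines after $t'$ do not affect the services of \textsc{Doubling} up to time $t'$.
Hence \textsc{Doubling} costs more than $4g$ on a set of requests whose windows lie in $(t,t']$.
By Theorem~\ref{thm:doubling}, $X$ spends more than $g$ in this interval.
The intervals of different blocks are disjoint.
\end{proof}

\subsection{The Algorithm and Its Analysis}
Each epoch has one \emph{account} for rounds and one for blocks.
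Following~\eqref{eq:round} and~\eqref{eq:block}, their loss and gain parameters are
\[
(D,G)=(3u,\,g-3u)\quad\text{for rounds},\qquad(D,G)=(6g,\,12g)\quad\text{for blocks}.
\]
Both accounts start with balance $w_0=\lambda\Lambda/4$ and have target $W=6J\Lambda$.
In both, $2D\le G\le W$.

A trial that starts when its account has balance $w$ gets the \emph{stake}
\[
q=\min\Bigl\{\frac15,\ \frac{w}{2D}\Bigr\}.
\]
The balance then becomes $w+qG$ if the trial is won and $w-qD$ if it is lost.
These updates are made whether or not a modification is applied.
A loss at most halves the balance, so balances stay positive.

Consecutive rounds share a service, and the two modifications of one round conflict.
The algorithm avoids these conflicts by drawing one of five \emph{roles}:
$\mathsf P$ in odd rounds, $\mathsf P$ in even rounds, $\mathsf E$ in odd rounds, $\mathsf E$ in even rounds, or $\mathsf S$ in blocks.
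Modifications belonging to the same role replace disjoint sets of services.
Algorithm~\ref{alg:trials} gives the procedure.

\begin{algorithm}[h]
\caption{One epoch $[T,T')$ of the $(1+\lambda)$-consistent algorithm}
\label{alg:trials}
\begin{algorithmic}[1]
\State Set both balances to $w_0$ and draw a role uniformly at random.
\While{the epoch lasts and both balances are below $W$}
  \State When a trial ends, update its account before starting another trial.
  \State When a trial of the drawn role starts with stake $q$, apply the modification of that role with probability $5q$.
  \State Copy each advised service that no applied modification replaces.
\EndWhile
\State Cut off all open trials.
\If{a balance has reached $W$, at time $t$} \Comment{fallback}
  \State Perform the advised service at time $t$, or its replacement, and then serve at $L_t$.
  \State Until time $T'$, ignore the advice and run \textsc{Doubling} on the requests released after $t$.
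  \State If $T'<\infty$, serve at time $T'$ at the largest location released before $T'$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:account}
If $m$ trials of an account are lost, then its total number of trials is at most
\[
\frac{\ell+\ln(48J)}{\ln(1+G/(2D))}+\frac{5W}{G}+3m+1.
\]
\end{lemma}

\begin{proof}
Every trial starts with balance below $W$, so the final balance is at most $W+G/5\le2W$.
A win with $q<1/5$ multiplies the balance by $1+G/(2D)\ge2$, and a loss at most halves it.
Since $2W/w_0=48J/\lambda$, the number of such wins is at most the first term of the bound plus $m$.

A win with $q=1/5$ adds $G/5$, and a loss subtracts at most $G/5$.
There are thus at most $5W/G+1+m$ such wins.
Adding the $m$ losses gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cA$ run Algorithm~\ref{alg:trials} in every epoch.
We begin with feasibility.
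If the service that first covers a request is copied or replaced by a modification, the request is covered.
Otherwise, that service comes after a fallback at some time $t$ in the same epoch.
If the request is released by time $t$, the service at $L_t$ covers it.
If it is released later, \textsc{Doubling} or the service at time $T'$ covers it.

Now fix $U$ and an epoch.
Let $A$ be the cost of the advice in this epoch, up to and including the fallback time if there is one.
The stakes and the fallback time are determined by the input, and each modification is applied with probability equal to its stake.
By~\eqref{eq:round} and~\eqref{eq:block}, the expected total excess is at most $2w_0$ minus the sum of the two final balances.
A fallback adds at most $Z+4Z+Z\le W$ by Theorem~\ref{thm:doubling}, and it occurs only if one final balance is at least $W$.
As both balances are positive,
\begin{equation}\label{eq:epoch}
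\E[\text{cost of the epoch}\mid U]\le A+\lambda\Lambda/2.
\end{equation}
The epochs have distinct levels, each at most $\cost(\OPT)$.
Since $J\ge2$, the terms $\lambda\Lambda/2$ sum to at most $\lambda\,\cost(\OPT)$.
Summing~\eqref{eq:epoch} and using~\eqref{eq:basic} proves $(1+\lambda)$-consistency.

For robustness, we bound $A$ in terms of $Z$.
Put $k=\ell/\ln\ell$ and $\delta=1/\sqrt{\ln\ell}=1/\ln J$.
Then $1/J=O(\delta)$, and both $\ell/J$ and $J^2$ are $O(\delta k)$.

Since $Z/u\le\ell/J$, Lemma~\ref{lem:rounds} leaves $O(\delta k)$ exceptional rounds, and these include all lost rounds.
For the account of rounds, $W/G=O(J^2)$ and
\[
\ln\Bigl(1+\frac{G}{2D}\Bigr)\ge\ln\frac{g}{6u}=\ln\ell-3\sqrt{\ln\ell}-\ln6.
\]
By Lemma~\ref{lem:account}, there are at most $(1+O(\delta))k$ rounds.
The exceptional rounds weigh at most $2Z$ each, and the others weigh at most $Z+g\le(1+1/J)Z$.
The weights include every large service counted in $A$, except possibly the one at the fallback time.
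Hence large services contribute at most $(1+O(\delta))kZ$ to $A$.

Since $Z/g\le J^2$, Lemmas~\ref{lem:blocks} and~\ref{lem:account} show that there are $O(\ell+J^2)=O(\ell)$ blocks.
Small services thus contribute $O(\ell g)=O(\ell Z/J)=O(\delta kZ)$.
Altogether,
\[
A\le(1+O(\delta))kZ.
\]

It remains to sum over the epochs.
The last epoch has $Z=\cost(\OPT)$.
Every earlier epoch has $Z<J\Lambda\le\cost(\OPT)$, and these values $J\Lambda$ are distinct levels.
By~\eqref{eq:grid}, the sum of $Z$ over all epochs has expectation at most $(1+\delta)\cost(\OPT)$.
With~\eqref{eq:epoch}, this gives
\[
\E[\cost(\cA)]\le\bigl((1+O(\delta))k+\lambda\bigr)\cost(\OPT)=(1+O(\delta))\,k\,\cost(\OPT).\qedhere
\]
\end{proof}

\section{Lower Bounds}
\label{sec:lower}
\subsection{A Matching Randomized Lower Bound}
We now show that the robustness in Theorem~\ref{thm:upper} is optimal up to a factor $1+o(1)$.
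The bound also shows that Theorem~\ref{thm:switch}(ii) needs an additive term when $\lambda$ is small.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$ be sufficiently small and let $\ell=\ln(1/\lambda)$.
Every $(1+\lambda)$-consistent randomized algorithm for LAD has robustness at least $(1-O(1/\ln\ell))\,\ell/\ln\ell$.
\end{theorem}

\begin{proof}
Let $n=\lfloor\ell/\ln\ell\rfloor-1$, so that $\ell^{\,n+1}\le1/\lambda$.
For $1\le i\le n$, define the input $I_i$ as follows.
At each time $j=1,\ldots,i$, release the requests $(j,1/\ell,j)$ and $(j,1,n+1)$, and advise the service $(j,1)$.
This advice is feasible and costs $i$.

Let $\pi_j$ be the probability that the algorithm makes no service at location $1$ or beyond during $[j,j+1)$.
It is the same for all inputs $I_i$ with $i\ge j$, because they agree before time $j+1$.
Put $S_i=\pi_1+\cdots+\pi_i$ and $S_0=0$.

The expected cost during $[j,j+1)$ is at least $1-\pi_j+\pi_j/\ell$.
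On $I_i$, with probability $\pi_i$ the request $(i,1,n+1)$ is still pending after the last of these intervals and costs another $1$.
Consistency therefore implies
\[
i-S_i+S_i/\ell+\pi_i\le(1+\lambda)i,
\qquad\text{that is,}\qquad
S_i\le\ell\,(S_{i-1}+\lambda i).
\]
By induction, $S_n\le\lambda n(\ell+\ell^2+\cdots+\ell^{\,n})\le2\lambda n\ell^{\,n}\le2n/\ell$.
So the expected cost on $I_n$ is at least $n-S_n\ge n(1-2/\ell)$.

An offline solution for $I_n$ serves at $1/\ell$ at times $1,\ldots,n-1$ and at $1$ at time $n$.
It costs at most $1+1/\ln\ell$.
Dividing the two bounds proves the theorem.
\end{proof}

\subsection{A Deterministic Lower Bound}
The next theorem shows that the deterministic tradeoff of~\cite{lu} has the right order of growth.
Thus randomization improves the robustness more than exponentially.

\begin{theorem}\label{thm:det}
For $\lambda>0$, every $(1+\lambda)$-consistent deterministic algorithm for LAD has robustness at least $1/\lambda$.
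\end{theorem}

\begin{proof}
Fix $\eta>0$.
Let $x_j=(1+\eta)^{j-N}$ for $j=1,\ldots,N$, where $N$ is so large that $x_1\le\eta$.
Release the requests $(0,x_j,j)$.
Their optimal cost is $1$.

We construct the advice by simulating the algorithm.
Let $t^\star\le N$ be the time of its first service at location $1$ or beyond.
At each positive integer time up to $t^\star$, advise the smallest location still pending for the algorithm, unless that location was advised before.
At time $j$ this location is at least $x_j$, so the advice covers the request with deadline $j$.
Finally, advise location $1$ at a time $t'\in(t^\star,\lfloor t^\star\rfloor+1)$.
The advice is then feasible.

Let $S$ be the cost of the algorithm before its first service at location $1$ or beyond.
Its robustness is at least $S+1$.
If a location $x_j$ with $j\ge2$ is advised before time $t'$, then the algorithm has already made a service in $[x_{j-1},x_j)$.
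These services are distinct for distinct $j$, so
\[
\cost(\ADV)\le\eta+(1+\eta)S+1=(1+\eta)(S+1).
\]

Now add the request $(t',1,t')$.
The same advice remains feasible, and the algorithm pays at least $S+2$.
Consistency gives $S+2\le(1+\lambda)(1+\eta)(S+1)$.
Hence $S+1\ge1/(\lambda+\eta+\lambda\eta)$, and we let $\eta\to0$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
A randomized algorithm for LAD can benefit from advice while keeping the optimal competitive ratio $e$.
At the other end of the tradeoff, consistency $1+\lambda$ costs robustness $(1+o(1))\ln(1/\lambda)/\ln\ln(1/\lambda)$ with randomization and $\Theta(1/\lambda)$ without it.

Two questions remain.
The first is the exact randomized tradeoff for a fixed robustness.
We do not claim that $2.38$ is optimal at robustness $e$, and Theorem~\ref{thm:upper} applies only to very small $\lambda$.
The second is whether sublogarithmic robustness extends to trees of bounded depth, where services are no longer ordered by inclusion.

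\end{document}
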